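\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Short Proof of Repeated Token Convergence\\ in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder-only Transformer that reads a fixed prefix followed by many copies of one token ends in nearly the state it would reach on that token alone. \citet{yona} state this as a limit theorem and use it to connect repeated tokens with attention sinks. Their induction over layers rests on a false inequality, and the later results that imply the theorem require a finer analysis of the attention weights. We give a complete proof with one estimate. Run the model once, on the infinite prompt: each layer maps a convergent sequence to a convergent sequence, and acts on the limit as it acts on a single token. The proof uses no Lipschitz constants and never compares two attention patterns. It covers any depth, any number of heads, normalization, and all bounded positional encodings of queries and keys. It also extends to sliding windows and ALiBi.
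\end{abstract}

\section{Introduction}

Large Language Models (LLMs) can lose track of a very simple prompt. After a long run of one word they may produce unrelated text, sometimes taken from their training data \citep{nasr}. \citet{yona} trace this failure to a circuit that mistakes the repeated token for the first token of the input. Their main theorem (Theorem 4.1, formally Theorem D.2) says that, as the run grows, the last hidden state converges to the hidden state of the one-token prompt.

For one layer the theorem is easy, because all but finitely many value vectors are equal and the others receive vanishing attention. The difficulty is depth. After one layer the prefix has affected every position, so the second layer no longer sees a repeated token.

In this paper we remove that difficulty by choosing a different induction hypothesis. A layer does not preserve the property of being \emph{eventually constant}, but it does preserve the property of being \emph{convergent}. Our contributions are:
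\begin{enumerate}
\item \textbf{A Short Proof:} We derive the full theorem from one lemma, whose proof is a single estimate and invokes no outside result (Section~\ref{sec:analysis} and Appendix~\ref{app:proofs}).
\item \textbf{A Counterexample to the Original Induction:} We show that the inductive step of \citet{yona} fails in a one-dimensional linear model (Section~\ref{sec:counter}).
\item \textbf{Weaker Assumptions:} Continuity replaces Lipschitz continuity, and the argument also applies to attention that stays concentrated on recent tokens (Section~\ref{sec:ext}).
\end{enumerate}

\section{Related Work}

We begin with the existing routes to the theorem, and then credit the classical ideas in our proof.

\subsection{Repeated Tokens}
\citet{barbero} study when repeating the last token of a long prompt barely changes its representation. \citet{yona} adopt their architecture, formulate the theorem considered here, and prove it for one layer. \citet{hu} prove that a limiting representation exists when a whole block is repeated in a model with rotary encodings. They observe that an induction over layers must keep track of the repeated region, and they propagate asymptotic periodicity. Our induction hypothesis is the period-one counterpart of theirs. Their proof also establishes limits for the averaged numerator and denominator of the softmax, which ours does not need.

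\subsection{Stability Under Changes of the Prompt}
\citet{pasten} prove that changing a small fraction of a prompt, with the last token fixed, changes the output distribution only slightly. They assume continuity in place of Lipschitz continuity, as we do. For two prompts followed by the same $t$ tokens, \citet[Lemma D.3]{yu} bound the difference of the outputs by $O(t^{-u})$ for each $u\in(0,1)$. \citet{xiang} obtains the sharp order $(\log t)^{L-1}/t$ at depth $L$, by the most direct complete argument we know of.

Each of these results gives a form of the theorem in its own setting. One compares the given prompt with a constant prompt, and uses the \emph{constant-prompt identity}: on a constant prompt, every position carries the state of the one-token prompt \citep[see, e.g.,][Lemma A.3]{furuya}.

\subsection{Averages of Convergent Sequences}
Weighted averages of a convergent sequence tend to its limit, provided that the weight of each fixed term tends to zero. This is the easy direction of the theorem of \citet{toeplitz}; see \citet[Chapter III]{hardy}. Our estimate is the classical proof of that fact, written out in full. The observation that bounded scores give softmax weights of order $1/n$, known as \emph{dispersion}, appears in \citet{hahn} and \citet{velickovic}, and is also used by \citet{yona}. What we add is the reduction of the whole multi-layer theorem to these two elementary facts.

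\section{Preliminaries}
\label{sec:prelim}

Here we define the model and check that it contains the one in the original theorem.

\subsection{Transformer Layers}
A \emph{layer} $U$ with $H$ heads maps a sequence $V=(v_1,v_2,\dots)$ in $\mathbb{R}^d$ to the sequence
\begin{equation}\label{eq:layer}
U(V)_i=F\bigl(v_i,a_i^1,\dots,a_i^H\bigr),\qquad
a_i^h=\sum_{j\le i}\alpha^h_{ij}\,g(v_j),\qquad
\alpha^h_{ij}=\frac{\exp s^h_{ij}}{\sum_{r\le i}\exp s^h_{ir}},
\end{equation}
where the score $s^h_{ij}$ is a function of $i$, $j$, $v_i$ and $v_j$. All sums are finite, so $V$ may be finite or infinite. We require two properties.
\begin{itemize}
\item[(A1)] The maps $g$ and $F$ are continuous and do not depend on the position.
\item[(A2)] If $V$ is bounded, then the scores $s^h_{ij}$ are bounded uniformly in $i$ and $j$.
\end{itemize}
A \emph{Transformer} is a composition $T=U_L\circ\dots\circ U_1$ of layers, each with its own maps and scores.

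The block in the appendix of \citet{yona} has $H=1$, $g(v)=v$ and $F(v,a)=v+a+\psi(v+a)$, where $\psi$ is a continuous MLP. The pre-norm block of \citet{barbero}, with several heads and explicit projections, has $g=\operatorname{norm}_1$ and
\[
F(v,a^1,\dots,a^H)=z+\psi(\operatorname{norm}_2(z)),\qquad z=v+\sum_h W^h_{\mathrm{proj}}W^h_v\,a^h .
\]
LayerNorm and RMSNorm are continuous when their denominators include the usual positive constant. Section~\ref{sec:ext} treats the case without it. A final normalization is a layer whose $F$ ignores the heads.

\subsection{Positional Encodings}
The original theorem allows bounded positional encodings that act only on queries and keys. Such an encoding does not enter $g$ or $F$. If $V$ is bounded, so are the encoded queries and keys, and hence their inner products. This gives (A2). The main example is RoPE \citep{su}, which rotates queries and keys without changing their norms. Property (A2) also holds when the score is any continuous function of a query, a key and a bounded positional vector $p_{ij}$.

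\section{Analysis of Repeated Token Convergence}
\label{sec:analysis}

We first state the result and describe the argument, and then compare it with earlier ones. The formal proof is in Appendix~\ref{app:proofs}.

\subsection{Linking Long Repetitions to a Single Token}
Fix prefix embeddings $y_1,\dots,y_k$ and the embedding $x$ of the repeated token. Let
\[
S_n=(y_1,\dots,y_k,\underbrace{x,\dots,x}_{n}),\qquad
S_\infty=(y_1,\dots,y_k,x,x,\dots),\qquad S^*=(x).
\]

\paragraph{All the prompts share one forward pass.}
By \eqref{eq:layer}, the output at a position does not depend on later inputs. So the last state of $S_n$ is the state at position $n+k$ of $S_\infty$. The theorem is therefore a statement about the limit of the single sequence $T(S_\infty)$.

\paragraph{The limit of a head does not depend on its weights.}
If the values converge, then all but finitely many are close to their limit. The exceptions receive vanishing attention. Any average of the others is close to the limit, however the attention is divided among them. Each head thus tends to the limiting value, which is exactly what it returns when the limiting state is its only input.

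\begin{theorem}[Informal]
For every Transformer $T$, every fixed prefix and every token $x$, the last hidden state of $S_n$ tends in norm to the hidden state of $S^*$ as $n\to\infty$.
\end{theorem}

\subsection{Findings}
Table~\ref{tab:compare} lists what each route requires. The works of \citet{pasten}, \citet{hu} and \citet{xiang} treat more general prompts, on which the values do not converge. They must therefore control how the attention weights vary. For the present theorem an upper bound on the weights is enough. There is no softmax perturbation bound, no recursion to solve, and no separate argument for the first layer or for the constant prompt.

\begin{table}[!htb]
\centering\small
\caption{Routes to repeated token convergence.}
\label{tab:compare}
\begin{tabular}{llp{8.2cm}}
\toprule
Argument & Regularity & Ingredients\\
\midrule
\citet{yona} & Lipschitz & Dispersion; a computation for one layer; an inductive step that is false (Section~\ref{sec:counter}).\\[3pt]
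\citet{pasten} & Continuous & A continuity theorem for arbitrary pairs of prompts, uniform in their length; then the constant-prompt identity.\\[3pt]
\citet{hu} & Lipschitz & Trigonometric approximation for RoPE; Ces\`aro limits of softmax numerator and denominator; asymptotic periodicity; a perturbation argument for deeper layers.\\[3pt]
\citet{xiang} & Lipschitz & Dispersion; Lipschitz bounds for values, scores and MLP; a softmax perturbation bound; a recursion for two runs and its solution; then the constant-prompt identity.\\[3pt]
This paper & Continuous & Dispersion; the estimate \eqref{eq:key}.\\
\bottomrule
\end{tabular}
\end{table}

\section{Counterexample and Extensions}

Nothing in this section is needed for the proof of the theorem.

\subsection{Tracking only the last token}
\label{sec:counter}
Write $T_\ell=U_\ell\circ\dots\circ U_1$. In the proof of their Theorem D.2, \citet{yona} use the inequality
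\begin{equation}\label{eq:false}
\norm{T_{\ell+1}(S_n)_{n+k}-T_{\ell+1}(S^*)_1}\le \Lambda\,\norm{T_{\ell}(S_n)_{n+k}-T_{\ell}(S^*)_1},
\end{equation}
where $\Lambda$ is a Lipschitz constant of $U_{\ell+1}$. The left side depends on the layer-$\ell$ states at all positions, while the right side involves only the last one.

In fact \eqref{eq:false} can fail for every $\Lambda$. Take their block with $d=1$, zero scores and $\psi=0$, so that $U(V)_i=v_i+\frac1i\sum_{j\le i}v_j$. Take the prefix $(1,-1)$ and $x=0$. Two such layers give
\[
(1,-1,0,0,0,\dots)\ \longmapsto\ (2,-1,0,0,0,\dots)\ \longmapsto\ \bigl(4,-\tfrac12,\tfrac13,\tfrac14,\tfrac15,\dots\bigr),
\]
and the state of $S^*$ stays at $0$. For $\ell=1$ and any $n\ge1$, inequality \eqref{eq:false} reads $1/(n+2)\le\Lambda\cdot0$. The original argument therefore establishes only the one-layer case.

\subsection{Extensions of the proof}
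\label{sec:ext}

\paragraph{Normalization without a stabilizing constant.}
Such a normalization is bounded, and it is continuous on the open set where it is defined. Boundedness gives (A2), and the proof uses continuity of $g$ and $F$ only at the points visited on $S^*$. So the theorem holds whenever the forward passes on $S^*$ and on all $S_n$ are defined.

\paragraph{Sliding windows and ALiBi.}
The proof uses (A2) only to make $\sum_{j\le m}\alpha_{ij}\varepsilon_j$ tend to zero for fixed $m$ in \eqref{eq:key}. It therefore applies to any nonnegative weights that sum to one and satisfy $\alpha_{ij}\to0$ for each fixed $j$. With a sliding window, $\alpha_{ij}=0$ for large $i$. ALiBi \citep{press} subtracts $\lambda(i-j)$, with $\lambda>0$, from scores bounded in absolute value by some $B$. Hence $\alpha_{ij}\le\alpha_{ij}/\alpha_{ii}\le e^{2B-\lambda(i-j)}\to0$. The theorem holds in both cases, although the attention does not disperse.

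\section{Limitations}
First, the statement of the theorem is due to \citet{yona}, and our argument does not recover the results on general prompts in Table~\ref{tab:compare}. Second, the theorem is asymptotic and does not say how many repetitions a trained model needs. Third, we work in exact arithmetic, as the original proof does. The two states eventually agree within any fixed tolerance, but rounding inside the model is a separate question, studied by \citet{guo}.

\section{Discussion and Future Work}
Repeated token convergence is an instance of a simple rule: a causal Transformer satisfying (A1) and (A2) commutes with taking the limit of its input sequence. To retain a prefix through arbitrarily long repetitions, a model must break one of the hypotheses. For example, it could keep a fixed share of attention on the prefix, which requires unbounded scores. It would be useful to learn whether such a change also prevents the spurious attention sinks that \citet{yona} observe.

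\appendix

\section{Proofs}
\label{app:proofs}

Layers are given by \eqref{eq:layer} and satisfy (A1) and (A2). We write $U(v)$ for the output of a layer $U$ on the one-element sequence $(v)$. On that sequence each head has the single weight $1$, so $U(v)=F(v,g(v),\dots,g(v))$.

\begin{lemma}\label{lem:layer}
Let $U$ be a layer and $V=(v_1,v_2,\dots)$. If $v_i\to v$, then $U(V)_i\to U(v)$.
\end{lemma}

\begin{proof}
Fix a head and omit its index. A convergent sequence is bounded, so (A2) gives $B$ with $|s_{ij}|\le B$ for all $j\le i$. Hence $\alpha_{ij}\le e^{2B}/i$. Put $\varepsilon_j=\norm{g(v_j)-g(v)}$, which tends to $0$ by (A1). The weights are nonnegative and sum to one, so for all $i>m$,
\begin{equation}\label{eq:key}
\norm{a_i-g(v)}\ \le\ \sum_{j\le i}\alpha_{ij}\,\varepsilon_j\ \le\ \frac{e^{2B}}{i}\sum_{j\le m}\varepsilon_j+\sup_{j>m}\varepsilon_j .
\end{equation}
Letting $i\to\infty$ and then $m\to\infty$ shows that $a_i\to g(v)$. This holds for every head, and $F$ is continuous, so $U(V)_i\to F(v,g(v),\dots,g(v))=U(v)$.
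\end{proof}

\begin{theorem}\label{thm:main}
Let $T=U_L\circ\dots\circ U_1$ be a Transformer. For all $y_1,\dots,y_k,x\in\mathbb{R}^d$,
\[
\lim_{n\to\infty}\norm{T(S_n)_{n+k}-T(S^*)_1}=0 .
\]
\end{theorem}

\begin{proof}
The sequence $S_\infty$ converges to $x$. Applying Lemma~\ref{lem:layer} to each layer in turn gives $T(S_\infty)_i\to U_L(\cdots U_1(x)\cdots)=T(S^*)_1$. The first $n+k$ outputs of a layer depend only on its first $n+k$ inputs, so $T(S_n)_{n+k}=T(S_\infty)_{n+k}$.
\end{proof}

This completes the proof of the main theorem. \citet{yona} also obtain the rate $O(1/n)$ for one Lipschitz layer. The same estimate recovers it, along with the rate of \citet{xiang} at greater depth for these prompts.

\begin{corollary}
If in every layer $g$ and $F$ are Lipschitz on bounded sets, then the distance in Theorem~\ref{thm:main} is $O\bigl((\log n)^{L-1}/n\bigr)$.
\end{corollary}

\begin{proof}
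Let $\Delta_\ell(i)=\norm{T_\ell(S_\infty)_i-T_\ell(S^*)_1}$, where $T_\ell$ is the composition of the first $\ell$ layers. In each layer the arguments of $g$ and $F$ converge, so they are bounded. The first inequality in \eqref{eq:key} and the bound $\alpha_{ij}\le e^{2B}/i$ then give a constant $C$ such that
\[
\Delta_{\ell+1}(i)\le C\Bigl(\Delta_\ell(i)+\frac1i\sum_{j\le i}\Delta_\ell(j)\Bigr)\qquad(i\ge1,\ 0\le\ell<L).
\]
Since $\Delta_0(i)=0$ for $i>k$, we get $\Delta_1(i)\le C_1/i$ for some $C_1$. Put $\eta_i=\sum_{j\le i}1/j$, so that $1\le\eta_i\le1+\log i$. If $\Delta_\ell(j)\le C_\ell\,\eta_j^{\ell-1}/j$ for all $j$, then $\sum_{j\le i}\Delta_\ell(j)\le C_\ell\,\eta_i^{\ell}$, and so $\Delta_{\ell+1}(i)\le2CC_\ell\,\eta_i^{\ell}/i$. By induction $\Delta_L(i)\le C_L\,\eta_i^{L-1}/i$. Now take $i=n+k$.
\end{proof}

\end{document}
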